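# Verified eigenvalues and eigenvectors of semidefinite Hermitian pencils in subcubic bit complexity, without gap or conditioning assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $zB-A$ be a regular Hermitian pencil of order $n$, with $B$ positive semidefinite, given exactly by $L$-bit Gaussian integers. We present a randomized method that computes its determinant, isolates all finite eigenvalues with their exact multiplicities, and encloses a $B$-orthonormal basis of every eigenspace with normwise relative error $2^{-L}$. The output is always correct. The expected cost is $\tilde O(n^{\omega+1/\omega}L)$ bit operations, which is $\tilde O(n^{2.794}L)$ for the matrix multiplication exponent $\omega=2.372$. The bound is independent of the eigenvalue gaps, the multiplicities, the rank and condition number of $B$, and the distance to a singular pencil. The method replaces numerical quadrature of complex moments by a rule with $O(n^{1/\omega})$ points and matrix weights. This rule is exact modulo a large integer, and only the fractional parts of its terms have to be evaluated.

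## 1 Introduction

We study the cost of verifying all finite eigenvalues and the corresponding eigenvectors of

$$A\boldsymbol x=\lambda B\boldsymbol x,\qquad \boldsymbol x\in\mathbb C^n\setminus\{\boldsymbol 0\}.\tag{1.1}$$

Here $A$ and $B$ are Hermitian, $B$ is positive semidefinite, and $\det(zB-A)\not\equiv0$. The entries are Gaussian integers of modulus at most $2^L$. Floating-point matrices take this form after scaling. We count bit operations, and $\tilde O$ hides powers of $\log(nL)$. We fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied by a bilinear algorithm over $\mathbb Q$ in $O(n^\omega)$ operations.

Earlier work falls into two groups: verification in a fixed precision, and computation with a guaranteed forward error.

Methods of the first group enclose nearly multiple eigenvalues together, along with their invariant subspace [24, 27, 28]. Iterative refinement can improve the forward error of computed eigenvectors [31]. Imakura, Morikuni, and Takayasu [14, 15] verify the eigenpairs in an interval by means of the complex moments of Sakurai and Sugiura [29]. Their method needs the number of eigenvalues in the interval. Its number of quadrature points depends on the gap at the boundary, and its eigenvector bound contains $\|B^{-1}\|_2$. Nevertheless, the experiments in [15] succeed for nearly multiple eigenvalues, ill-conditioned $B$, and nearly singular pencils. This raises the question of whether verification can be guaranteed for every such problem within the cubic cost of a dense eigensolver.

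Methods of the second group use the exactness of the input. Distinct eigenvalues are at least $2^{-O(n^2(L+\log n))}$ apart [23], and the quadratic exponent is attained by nonsymmetric integer matrices [1]. A backward stable solver [6] therefore gives forward accuracy when run with about $n^2L$ bits. At that precision, one matrix product already costs about $n^{\omega+2}L$. For a general integer matrix, Dey, Kannan, Ryder, and Srivastava [11] obtain a forward accurate Jordan decomposition in $\tilde O(n^{\omega+3}L+n^4L^2)$ operations.

For $B=I$, Kaltofen and Villard [19] compute the characteristic polynomial in subcubic time by a Monte Carlo method; see also [32]. Their method uses the fact that the $k$th moment of $A$ has only $\tilde O(kL)$ bits. This fails for a pencil, whose zeroth moment already has denominators of about $nL$ bits. Chinese remaindering gives $\det(zB-A)$ in $\tilde O(n^{\omega+1}L)$ operations.

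This study solves (1.1) in $\tilde O(n^{\omega+1/\omega}L)$ expected bit operations (Theorem 2.1). Distinct eigenvalues are always separated, equal ones are proved equal, and each eigenspace receives its own normwise enclosure. The exponent is below $2.794$ for $\omega=2.372$ [2]. The bound $9/4$ announced in [25] would bring it below $2.695$. We know of no earlier subcubic bound for this class of pencils, even for the determinant alone.

The proof has three main ingredients. The first is a quadrature rule with matrix weights that is exact modulo primes and uses far fewer points than there are eigenvalues. The second is a way to evaluate each term of the rule modulo 1 at about the cost of one matrix product. The terms are huge, but their sum is known to be small, so their fractional parts determine it. The third is a positivity argument that certifies the modular computation.

Section 2 develops the method and proves its correctness and cost. Section 3 gives conclusions and limitations.

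## 2 Modular moment approach

Our goal is the following theorem.

**Theorem 2.1.** *For every problem (1.1) as above, a randomized algorithm returns the following in an expected number of $\tilde O(n^{\omega+1/\omega}L)$ bit operations. Its output is always correct.*

1. *The polynomial $\det(zB-A)$.*
2. *Pairwise disjoint intervals of width at most $2^{-L}$, one around each distinct finite eigenvalue, together with the multiplicities.*
3. *For each finite eigenvalue $\lambda$ of multiplicity $\mu$, a floating-point matrix $\tilde X\in\mathbb C^{n\times\mu}$ such that some $X$ satisfies*
$$AX=\lambda BX,\qquad X^{\mathsf H}BX=I_\mu,\qquad \|\tilde X-X\|_{\mathsf F}\le2^{-L}\|X\|_{\mathsf F}.$$

We may assume that $n$ is large, $B\neq0$, and $L\ge\log n$, with logarithms to base 2. Any error $2^{-L}$ below can be replaced by $2^{-cL}$ for a constant $c$. The *length* of a dyadic number is its number of bits before and after the binary point.

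Until Section 2.6, $A$ and $B$ are real, and we assume that

$$A\text{ is nonsingular and }T=A^{-1}B\text{ has spectral radius at most }1/2.\tag{2.1}$$

Let $r=\operatorname{rank}B$. Write $B=\Gamma\Gamma^{\mathsf T}$ with $\Gamma\in\mathbb R^{n\times r}$, and put $H=\Gamma^{\mathsf T}A^{-1}\Gamma$. These two matrices occur only in proofs. We have

$$\chi(w):=\det(wA-B)=\det A\cdot w^{n-r}\det(wI-H).$$

Let $\theta$ range over the distinct eigenvalues of $H$, with multiplicities $\mu_\theta$ and orthonormal eigenbases $U_\theta$. The finite eigenvalues of (1.1) are the numbers $1/\theta$ with $\theta\ne0$. Their eigenspaces have the $B$-orthonormal bases $X_\theta=\theta^{-1}A^{-1}\Gamma U_\theta$, and $\Gamma^{\mathsf T}X_\theta=U_\theta$. We work with

$$\Phi(w):=T(wA-B)^{-1}=A^{-1}\Gamma(wI-H)^{-1}\Gamma^{\mathsf T}A^{-1}=\sum_\theta\frac{S_\theta}{w-\theta}.$$

Each $S_\theta$ is positive semidefinite of rank $\mu_\theta$, and $S_\theta=\theta^2X_\theta X_\theta^{\mathsf T}$ for $\theta\neq0$. We call $\sum_{\theta\neq0}\gamma_\theta X_\theta X_\theta^{\mathsf T}$ a *weighted moment*. The complex moments of [15] have this form.

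Let $f=\prod_\theta(w-\theta)$, and define

$$\hat\Phi(w)=(\det A)^2f(w)\Phi(w)=\sum_{k<\deg f}\hat\Phi_kw^k.$$

The polynomial matrix $\det A\cdot\chi\Phi$ is integral, and $\chi$ has leading coefficient $\det A$. By Gauss's lemma, $\det A\cdot f$ and $\hat\Phi$ are therefore integral. Their coefficients have $O(nL)$ bits, and nonzero roots satisfy $|\theta|\ge1/|\det A|$. Moreover,

$$\hat\Phi(\theta)=(\det A)^2f'(\theta)\,\theta^2X_\theta X_\theta^{\mathsf T}\qquad(\theta\ne0).\tag{2.2}$$

Choose a power of two $\ell\in[\frac12n^{1-1/\omega},n^{1-1/\omega}]$, and put $m=\lceil n/\ell\rceil$ and $N=5m$. Then

$$N(n^\omega L+\ell^\omega nL)=O(n^{\omega+1/\omega}L).\tag{2.3}$$

We use fast integer and polynomial arithmetic, Chinese remaindering, and squarefree decomposition [12], together with the following results.

**(K1)** Let $M$ be a nonsingular integer matrix of order $k$ with $\beta$-bit entries. A Las Vegas algorithm of cost $\tilde O(k^\omega\beta)$ finds its invariant factors $s_i$, with $s_{i+1}\mid s_i$ and $\prod s_i=|\det M|$, and integer vectors $\boldsymbol u_i,\boldsymbol v_i$ with entries in $[0,s_i)$, such that

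$$M^{-1}\equiv\sum_i\boldsymbol u_i\boldsymbol v_i^{\mathsf T}/s_i\pmod1.$$

This is the outer product adjoint formula of Birmpilis, Labahn, and Storjohann [7].

**(K2)** The Hermite basis of the lattice generated by $s\mathbb Z^b$ and $a\ge b$ vectors reduced modulo $s$ costs $\tilde O(ab^{\omega-1}\log s)$ [30].

**(K3)** For polynomial matrices of dimension $O(b)$ and degree $O(d)$ over a field, each of the following costs $\tilde O(b^\omega d)$ field operations [13, 16, 22, 33]: a determinant, a column reduction, a division by a column reduced matrix, a minimal kernel basis, and a minimal interpolation basis for $O(d)$ points. Degree shifts of size $O(d)$ are allowed.

**(K4)** For a Hermitian matrix of order $k$ with spectrum in $[2^{-\beta},2^\beta]$, the inverse and the Cholesky factor can be computed with error $2^{-\beta}$ at cost $\tilde O(k^\omega\beta)$. This follows by block recursion, with a loss of $O(\beta+\log k)$ bits per level [10]. The residuals verify the lower spectral bound.

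**(K5)** Let $h$ be monic of degree $k$ with roots in the unit disk, and let $\beta\ge k\log k$. A factorization into linear factors with coefficient error $2^{-\beta}$ costs $\tilde O(k\beta)$ [26]. So does the division by $h$, to that accuracy, of a polynomial of degree $O(k)$ and norm $2^{O(\beta)}$ [21].

A *random matrix* has independent entries uniform in $\{1,\dots,K\}$. Here $K$ is a power of two of size $(nL)^c$, for a large constant $c$. If $O$ has $k$ orthonormal columns of dimension at most $n$, and $\Xi$ is random of the same size, then

$$\Pr\{\sigma_{\min}(O^{\mathsf H}\Xi)<1\}\le3n^2/K.\tag{2.4}$$

Indeed, the distance from one column of $O^{\mathsf H}\Xi$ to the span of the others is at least $|\boldsymbol a^{\mathsf H}\boldsymbol\xi|$, where $\boldsymbol\xi$ is the corresponding column of $\Xi$ and $\boldsymbol a$ is an independent unit vector. Some entry of $\boldsymbol a$ has modulus at least $n^{-1/2}$. Hence this distance is below $\sqrt n$ with probability at most $3n/K$. If all $k$ distances are at least $\sqrt n$, then $\sigma_{\min}\ge1$.

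Every random choice is followed by a test and is repeated if the test fails. Correctness will depend only on the tests.

### 2.1 Evaluation modulo one

We start with a digit extraction device in the spirit of [5].

**Lemma 2.1.** *Let $\boldsymbol x_k,\boldsymbol y_k$ be dyadic vectors of dimension at most $a$, with entries of length at most $\beta_k$. Let $\eta\geq1$ be an integer and $d=\sum_k\lceil\beta_k/\eta\rceil$. Then $\sum_k\boldsymbol x_k\boldsymbol y_k^{\mathsf T}\bmod1$ is obtained, with entrywise error $2^{-\eta}$, from one product of an $a\times O(d)$ and an $O(d)\times a$ matrix with entries of length $O(\eta+\log d)$.*

*Proof.* Write $\boldsymbol x_k=\sum_i2^{i\eta}\boldsymbol x_{ki}$, where the $\boldsymbol x_{ki}$ have $\eta$-bit integer entries. Then

$$\boldsymbol x_k\boldsymbol y_k^{\mathsf T}\equiv\sum_i\boldsymbol x_{ki}\,(2^{i\eta}\boldsymbol y_k\bmod1)^{\mathsf T}\pmod 1.$$

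It suffices to keep $2\eta+O(1+\log d)$ bits of each second factor. ∎

We call a rational matrix *succinct* if it is given as $P=CM^{-1}C'$, with integer matrices of dimension $\tilde O(n)$ and entries of $\tilde O(L)$ bits. After bordering $M$, we may assume that $P$ is a submatrix of $M^{-1}$. By Jacobi's identity and Hadamard's inequality, $\det M$ times any minor of $P$ is then an integer of $\tilde O(nL)$ bits.

The usual block constructions show that sums, products, and block matrices of $O(\log n)$ succinct matrices are succinct. So are transposes and inverses, since $-P^{-1}$ is a block of $\left[\begin{smallmatrix}M&C'\\C&0\end{smallmatrix}\right]^{-1}$. We nest these constructions only to a bounded depth.

We also need the following form of partial linearization (cf. [7]).

> **(S)** A dyadic matrix of dimension $\tilde O(n)$ is succinct if its $k$th column has entries of length at most $\beta_k$ and $\sum_k\beta_k=\tilde O(nL)$. The same holds for rows.

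To see this, write the matrix as its array of $L$-bit digits times the direct sum of the columns $(2^{iL})_{|i|\le\lceil\beta_k/L\rceil}$. Each half of such a column solves a bidiagonal system whose nonzero entries are $\pm1$ and $\pm2^L$.

**Lemma 2.2.** *Let $P$ be succinct. Each of the following can be computed at expected cost $\tilde O(n^\omega L)$.*

- *(a) The matrix $aP\bmod1$ with error $2^{-L}$, for an integer $a$ of $\tilde O(nL)$ bits.*
- *(b) The matrix $P$ with error $2^{-\beta}$, if $P$ has $q$ columns, $q\beta=\tilde O(nL)$, and its entries are known to be bounded by $2^\beta$.*
- *(c) The exact value of $\operatorname{tr}P$, if it is known to within $1/3$ or is known to be bounded by $2^{\tilde O(L)}$.*
- *(d) The exact matrix $P$, if it has $O(\ell)$ rows and columns. This costs an additional $\tilde O(\ell^\omega nL)$.*

*Proof.* (a) In (K1), replace $\boldsymbol v_i$ by $a\boldsymbol v_i\bmod s_i$, and expand $\boldsymbol v_i/s_i$ to $O(\log s_i+L)$ bits. Since $\sum\log s_i=\tilde O(nL)$, Lemma 2.1 applies with $\eta=L$ and $d=\tilde O(n)$.

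(b) By (S), the block row $[2^{iL}P]_{|i|\le\beta/L+2}$ is succinct. Apply (a) with error $2^{-3L}$. The first block has entries of modulus below $1/4$, so its residue determines it. Each block then determines the integer part of the next.

(c) By (K1), $\operatorname{tr}P\bmod1$ is an explicit sum of fractions of total length $\tilde O(nL)$, which we add in a binary tree. In the bounded case, first divide $P$ by a suitable power of two.

(d) The matrix $\frac14\left[\begin{smallmatrix}I&P\\-P^{\mathsf T}&I\end{smallmatrix}\right]^{-1}$ is succinct and has norm at most $1/4$. Thus (K1) gives each of its entries exactly at cost $\tilde O(nL)$. Invert it to $\tilde O(nL)$ bits by (K4), and round using the known denominator of $P$. ∎

The next lemma removes ill-conditioning. The point is that only a few directions of a succinct matrix can be very ill-conditioned.

**Lemma 2.3.** *Let $G$ be succinct and positive definite, of order $k\le n$, with $\|G\|_2\le1$. At expected cost $\tilde O(n^\omega L)$, one can construct a square succinct matrix $Z=[Z_1,Z_2,\dots]$ with $O(\log n)$ blocks such that*

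$$Z_i^{\mathsf T}GZ_j=0\ \ (i\ne j),\qquad\|Z^{\mathsf T}GZ-I\|_2\le2^{-L},\qquad\|Z_i\|_2\le2^{O(\beta_i)}.$$

*Here $Z_i$ has $q_i$ columns, $\beta_i\ge L$, and $q_i\beta_i=\tilde O(nL)$.*

*Proof.* Choose $\tau_0=\tilde O(nL)$ with $\tau_0\ge nL$ and $\det G\ge2^{-\tau_0}$. The $j$th largest eigenvalue of $G$ is then at least $2^{-\tau_0/(k-j+1)}$. For $1\le i\le\lfloor\log k\rfloor+1$, put

$$k_i=k-\lfloor k/2^i\rfloor,\qquad q_i=k_i-k_{i-1},\qquad\beta_i=\lceil2^i\tau_0/k\rceil,$$

with $k_0=0$. Draw a random $k\times k$ matrix $\Xi$, and test its nonsingularity modulo a random prime. Let $\Xi_i$ consist of its first $k_i$ columns, and let $G_i=\Xi_i^{\mathsf T}G\Xi_i$. By (2.4), with high probability $G_i\succeq2^{-\beta_i}I$ for all $i$.

Let $E_i$ consist of the last $q_i$ columns of $I_{k_i}$. The Schur complement $\Sigma_i=(E_i^{\mathsf T}G_i^{-1}E_i)^{-1}$ is succinct and always has norm at most $\|\Xi\|_2^2$. Compute it to $O(\beta_i)$ bits by Lemma 2.2(b), and test that $\Sigma_i\succeq2^{-2\beta_i}I$. By (K4), find $R_i$ with entries of length $O(\beta_i)$ and $\|R_i^{\mathsf T}\Sigma_i^{-1}R_i-I\|_2\le2^{-L}$.

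Set $Z_i=\Xi_iG_i^{-1}E_iR_i$, which is succinct by (S). Then $\Xi_{i-1}^{\mathsf T}GZ_i=0$ and $Z_i^{\mathsf T}GZ_i=R_i^{\mathsf T}\Sigma_i^{-1}R_i$. This proves the first two claims. Block inversion of the positive definite matrix $G_i$ gives

$$\|G_i^{-1}\|_2\le\|G_{i-1}^{-1}\|_2+\big(1+\|\Xi\|_2^2\|G_{i-1}^{-1}\|_2\big)\|\Sigma_i^{-1}\|_2.$$

Since the $\beta_i$ grow geometrically, the tests imply $\|G_i^{-1}\|_2\le2^{O(\beta_i)}$. ∎

We can now evaluate the expressions that will form the terms of the quadrature rule.

**Lemma 2.4.** *Let $P,P_1,P_2$ be succinct with at most $n$ rows, and let $P_1,P_2$ have $\ell$ columns. Let $\alpha\in\mathbb Q$ and $C\in\mathbb Q^{\ell\times\ell}$ have numerators and denominators of $\tilde O(nL)$ bits. Each of the following can be computed at expected cost $\tilde O(n^\omega L+\ell^\omega nL)$.*

- *(a) The matrix $\alpha P\bmod1$ with error $2^{-L}$.*
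- *(b) The matrix $P_1CP_2^{\mathsf T}\bmod1$ with error $2^{-L}$.*
- *(c) The exact value of $\operatorname{tr}P$, if $P$ is positive semidefinite.*

*Proof.* Succinct matrices have norm $2^{\tilde O(nL)}$, so we may truncate $\alpha$ and $C$ to length $\tilde O(nL)$.

(a) Lemma 2.2(a) handles the integer part of $\alpha$, so let $0\le\alpha<1$. Apply Lemma 2.3 to $G=(I+PP^{\mathsf T})^{-1}$. Then $\|Z^{-1}P\|_2\le2$. Let $\alpha_i$ be $\alpha$ truncated to $O(\beta_i)$ bits. The matrix $Z(\bigoplus_i\alpha_iI_{q_i})Z^{-1}P$ is within $2^{-2L}$ of $\alpha P$. It is succinct by (S), so Lemma 2.2(a) applies.

(b) We replace $C$ by a succinct matrix, using a two-sided form of Babai's rounding [4]. Given $Y$ and upper triangular $R_1,R_2$ with positive diagonals, back substitution finds an integer matrix $E$ with

$$|(Y-R_1ER_2^{\mathsf T})_{ij}|\le\tfrac12(R_1)_{ii}(R_2)_{jj}.\tag{2.5}$$

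Solving recursively for the four blocks of $E$, starting at the lower right, takes $\tilde O(\ell^\omega)$ operations. In both uses below, the data have length $\tilde O(nL)$ and the triangular matrices have inverses of norm $2^{\tilde O(nL)}$. By (2.5), all intermediate numbers then have length $\tilde O(nL)$.

First we shorten the fractional parts. For $s=1,2$, compute $G_s=I+P_s^{\mathsf T}P_s$ by Lemma 2.2(d). Find a dyadic upper triangular $R_s$ with $\frac12G_s\preceq R_s^{\mathsf T}R_s\preceq2G_s$. Put

$$e_{si}=\lceil\log(R_s)_{ii}\rceil+2L,\qquad D_s=\operatorname{diag}(2^{-e_{si}}).$$

These exponents are positive. Since $G_s$ is succinct, $\det G_s\le2^{\tilde O(nL)}$, and so $\sum_ie_{si}=\tilde O(nL)$. Apply (2.5) to $R_1D_1$, $R_2D_2$, and $Y=R_1CR_2^{\mathsf T}$. The resulting matrix $C'=D_1ED_2$ satisfies

$$\|P_1(C-C')P_2^{\mathsf T}\|_2\le2\|R_1(C-C')R_2^{\mathsf T}\|_2\le\ell\,2^{-4L}.$$

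Next we shorten the integer parts. Restrict (K1) to the submatrix $P_1$, so that $\boldsymbol v_i\in\mathbb Z^\ell$. Consider the lattice

$$\{\boldsymbol y\in\mathbb Z^\ell:\ \boldsymbol v_i^{\mathsf T}\boldsymbol y\equiv0\bmod s_i\ \text{ for all }i\}.$$

It has index at most $\prod s_i$, and $P_1$ maps it to integer vectors. Its dual is generated by $\mathbb Z^\ell$ and the vectors $\boldsymbol v_i/s_i$. Apply (K2) to each group $2^j\le i<2^{j+1}$ with the modulus $s_{2^j}$, which has $\tilde O(nL/2^j)$ bits. Merge the results modulo $s_1$, and invert the Hermite basis obtained. At cost $\tilde O(\ell^\omega nL)$, this gives an upper triangular integer matrix $\Lambda_1$ with entries at most $2^\ell s_1$ in modulus, such that $P_1\Lambda_1$ is integral and $\sum_i\log(\Lambda_1)_{ii}=\tilde O(nL)$. Construct $\Lambda_2$ for $P_2$ in the same way.

Apply (2.5) to $\Lambda_1$, $\Lambda_2$, and $Y=C'$, and call the residual $C''$. Then $P_1C''P_2^{\mathsf T}\equiv P_1C'P_2^{\mathsf T}\pmod1$. The entry $C''_{ij}$ has length at most $b_{1i}+b_{2j}$, where $b_{si}=e_{si}+\log(\Lambda_s)_{ii}+1$. Split $C''$ into two matrices according to whether $b_{1i}\ge b_{2j}$. One satisfies (S) by rows and the other by columns. Hence $P_1C''P_2^{\mathsf T}$ is succinct, and Lemma 2.2(a) applies.

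(c) Apply Lemma 2.3 to $G=(I+P)^{-1}$. Then

$$\operatorname{tr}(I+P)=\sum_i\operatorname{tr}\big[(Z_i^{\mathsf T}GZ_i)^{-1}Z_i^{\mathsf T}Z_i\big].$$

Lemma 2.2(b) approximates each term, and Lemma 2.2(c) gives the exact value. ∎

### 2.2 Verification of the determinant

Draw a random $n\times\ell$ matrix $V$, and put $F(w)=V^{\mathsf T}\Phi(w)V$. At the *sample points* $x=\pm1,\dots,\pm N$, compute $F(x)$ and $\chi'(x)/\chi(x)=\operatorname{tr}(xI-T)^{-1}$ exactly by Lemma 2.2. The traces are bounded by $2n$, by (2.1).

Draw distinct random primes in $[K,2K]$, with a sufficiently large product $Q=2^{\tilde O(nL)}$. Using (K1), test that none of them divides $\det A$ or any $\chi(x)$. Modulo each prime $p$, perform two tests.

- **(T1)** Find $\ell\times\ell$ polynomial matrices $D,G,J,J'$ of degree at most $m$ with $JG+J'D=I$ and $G(x)=F(x)D(x)$ at the sample points. The matrix $D$ must be column reduced, and $GD^{-1}$ must be symmetric and strictly proper. The number $\nu=\deg\det D$ must be the same for all $p$.
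- **(T2)** Find a strictly proper scalar function $\tilde\rho$ of degree at most $m+1$ that agrees with $\chi'/\chi-(\det D)'/\det D$ at the sample points.

The identities in (T1) imply that $D(x)$ is nonsingular. The samples are too few to determine a scalar function of degree $n$, and they need not detect large multiplicities in $F$. Positivity nevertheless makes the tests conclusive.

**Theorem 2.2.** *Let $Q\ge2^{cnL}$ for a sufficiently large constant $c$. If (T1) and (T2) succeed for every prime $p\mid Q$, then, modulo every such $p$,*

$$F=GD^{-1},\qquad\chi'/\chi=(\det D)'/\det D+\tilde\rho.$$

*Proof.* For a strictly proper rational matrix $R$, consider the Loewner matrix [3]

$$\mathcal L_k(R)=\left[\frac{R(i)-R(-j)}{i+j}\right]_{i,j=1}^k.$$

Take a minimal realization $R=C_0(wI-T_0)^{-1}B_0$. Let $\mathcal O_k$ and $\mathcal C_k$ be its observability and controllability matrices with $k$ blocks. The $(i,j)$ block of $\mathcal L_k(R)$ is $C_0(iI-T_0)^{-1}(jI+T_0)^{-1}B_0$. By partial fractions, $\mathcal L_k(R)$ is therefore equivalent to

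$$\mathcal O_k\prod_{i\le k}(i^2I-T_0^2)^{-1}\,\mathcal C_k.$$

The ranks of $\mathcal O_k$ and $\mathcal C_k$ increase strictly with $k$ until they reach the McMillan degree of $R$. They have reached it exactly when $R$ has a reduced left or right denominator, respectively, of degree at most $k$ [18].

Suppose that $R$ is real, with simple poles in $[-\frac12,\frac12]$ and positive semidefinite residues. Then we can take $T_0$ diagonal and $C_0=B_0^{\mathsf T}$. The middle factor is positive definite, and hence

$$\operatorname{rank}\mathcal L_k(R)=\operatorname{rank}\mathcal C_k.\tag{2.6}$$

We also use a rank bound. Suppose that a rational matrix is $p$-integral and has rank at most $s$ modulo every $p\mid Q$. Suppose also that each of its minors, multiplied by some nonzero integer, is an integer of $O(NnL)$ bits. By the Smith form at $p$, this integer is divisible by $Q^{j-s}$ for a minor of order $j>s$. For large $c$, it follows that

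$$\text{the rank over }\mathbb Q\text{ is at most }s+m.\tag{2.7}$$

*The function $F$.* Let $\nu_*$ be its McMillan degree over $\mathbb Q$. By (T1), $\mathcal L_k(F)$ has rank $\nu$ modulo every $p$ for $m\le k\le N$. Its blocks are

$$V^{\mathsf T}(iI-T)^{-1}(jI+T)^{-1}TA^{-1}V.$$

Thus $\mathcal L_N(F)$ is a submatrix of the inverse of an integer matrix of order $O(Nn)$ with $O(L)$-bit entries, and (2.7) bounds its rank by $\nu+m$. If this rank were below $\nu_*$, then by (2.6) it would increase at each step from $k=m$ to $k=N$. It would then be at least $\nu+4m$. Hence $\nu_*\le\nu+m$.

The McMillan degree is the rank of the Hankel matrix of the expansion at infinity, so it cannot increase modulo $p$. For $F$ modulo $p$, the matrix $\mathcal O_m$ has rank at least $\nu$. Therefore $\mathcal O_{2m}$ has full rank, and $F$ has a left denominator $D_1$ of degree at most $2m$. The polynomial matrix $D_1(FD-G)$ has degree below $3m$ and vanishes at $2N$ points. This proves $F=GD^{-1}$.

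*The function $\chi'/\chi$.* Let

$$\psi=\prod_\theta(w-\theta)^{\operatorname{rank}V^{\mathsf T}S_\theta V}.$$

This is the least common denominator of the minors of $F$ over $\mathbb Q$ [18]. It has degree $\nu_*$ and divides $\chi$, so it is $p$-integral. Modulo $p$, the corresponding least common denominator is $\det D$. Hence $\psi=\xi\det D$ modulo $p$, with $\deg\xi\le m$.

The real function $\rho=\chi'/\chi-\psi'/\psi$ has nonnegative residues. By (2.6), $\operatorname{rank}\mathcal L_N(\rho)=\min(N,\deg\rho)$. Modulo $p$, its sample values agree with those of $\tilde\rho-\xi'/\xi$, which has degree at most $2m+1$. Over $\mathbb Q$, these values have numerators and denominators of $O(nL)$ bits. After clearing denominators by rows and columns, (2.7) gives $\operatorname{rank}\mathcal L_N(\rho)\le3m+1<N$. Thus $\deg\rho\le3m+1$.

Modulo $p$, the function $\rho-\tilde\rho+\xi'/\xi$ now has degree at most $5m+2$ and has $2N$ zeros. It vanishes identically, which is the second claim. ∎

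Since $p>n$, the logarithmic derivative and the leading coefficient determine $\chi$ modulo $p$ in $\tilde O(n)$ operations. Chinese remaindering gives $\chi$. A squarefree decomposition of $\chi/w^{n-r}$ then gives $f$ and its factors for each multiplicity.

Bisect $\{1,\dots,\ell\}$ repeatedly. For each resulting index set $\mathcal I$, let $\mathcal R_{\mathcal I}$ be the module of polynomial vectors $\boldsymbol y$, supported on $\mathcal I$, for which $F\boldsymbol y$ is polynomial modulo $p$. The quadrature rule needs one more test.

- **(T3)** Check that $f$ is squarefree modulo $p$ and that $\nu=\sum_\theta\min(\mu_\theta,\ell)$. For each $\mathcal I$, find a column reduced basis $D_{\mathcal I}$ of $\mathcal R_{\mathcal I}$ of degree at most $\lceil n/|\mathcal I|\rceil$.

**Lemma 2.5.** *Tests (T1)–(T3) can be run in $\tilde O(\ell^\omega m)$ field operations per prime, and with probability at least $1/2$ they succeed for all the primes.*

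*Proof.* Let $b=|\mathcal I|$ and $k=\lceil n/b\rceil$. Let $\hat V=\Gamma^{\mathsf T}A^{-1}V_{\mathcal I}$, where $V_{\mathcal I}$ consists of the columns in $\mathcal I$. Every Krylov matrix of $H$ and $\hat V$ has rank at most $\sum_\theta\min(\mu_\theta,b)$.

For some real $V_{\mathcal I}$, this rank is attained with $k$ blocks. To see this, list $\min(\mu_\theta,b)$ orthonormal eigenvectors for each $\theta$ consecutively, and deal them cyclically to the $b$ columns. Let each column of $\hat V$ be the sum of its share. Each column then involves at most $k$ eigenvalues, all distinct, and a Vandermonde argument applies.

By the Schwartz–Zippel lemma, a random $V$ attains these ranks for all $\mathcal I$, except with probability $2\ell n/K$. In that case $\Phi V_{\mathcal I}$ has a monic right denominator of degree $k$ over $\mathbb Q$. Also $\nu_*=\sum\min(\mu_\theta,\ell)$, and $\rho$ has poles only at $0$ and at roots with $\mu_\theta>\ell$. So $\deg\rho\le m+1$.

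These properties, and the squarefreeness of $f$, persist modulo $p$ unless $p$ divides one of $O(\ell)$ nonzero minors or the discriminant of $f$. These numbers have $(nL)^{O(1)}$ bits. For large $K$, all our primes avoid them with high probability.

For such a prime, let $\boldsymbol y,\boldsymbol g$ be polynomial vectors with $\deg\boldsymbol y\le m$ and $\deg\boldsymbol g<m$. If $F\boldsymbol y=\boldsymbol g$ at the sample points, multiplication by a left denominator shows that this holds identically. Hence the columns of a minimal interpolation basis that obey these degree bounds give a coprime pair $D,G$.

Since $D^{\mathsf T}G=G^{\mathsf T}D$, a Bézout pair $J,J'$ can be reduced to degree at most $m$ by division by $D^{\mathsf T}$. Such a pair is read from a minimal left kernel basis of $[G^{\mathsf T},D^{\mathsf T},-I]^{\mathsf T}$ with shift $(0,0,m)$. Test (T2) is scalar rational interpolation.

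Finally, we halve the index sets as in [17], starting from $D$. Given $D_{\mathcal I}$ and a half $\mathcal I'$, compute a minimal kernel basis of the rows of $D_{\mathcal I}$ outside $\mathcal I'$. Multiply it by the remaining rows and column reduce, which gives $D_{\mathcal I'}$. All degrees are $O(n/b)$ because $D_{\mathcal I}^{-1}$ is proper. The sets of size $b$ together cost $\tilde O(\ell nb^{\omega-2})$. A run that exceeds the degree bounds is stopped and counted as a failure. ∎

### 2.3 An exact $N$-point quadrature rule

From now on, the tests are assumed to have succeeded. Let $\Phi_j$ be the integer matrix $\det A\cdot\chi(j)\Phi(j)$.

**Theorem 2.3.** *Given integers $a_k\in[0,Q)$, one can compute integers $\alpha_j$ and $\ell\times\ell$ integer matrices $C_j$, reduced modulo $Q$, such that*

$$\sum_ka_k\hat\Phi_k\equiv\sum_{j=1}^N\big(\alpha_j\Phi_j+\Phi_jVC_jV^{\mathsf T}\Phi_j\big)\pmod Q.\tag{2.8}$$

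*One can also compute the polynomial $\operatorname{tr}\hat\Phi$. The expected cost of both tasks is $\tilde O(n^{\omega+1/\omega}L)$.*

*Proof.* We argue over the algebraic closure of $\mathbb F_p$. Since $f$ is squarefree, $\Phi$ has simple poles, and we again denote its residues by $S_\theta$. Ranks cannot increase under reduction, so

$$\operatorname{rank}V^{\mathsf T}S_\theta V\le\operatorname{rank}S_\theta V\le\min(\mu_\theta,\ell).$$

The left sides sum to $\nu$. By (T3), equality holds throughout.

As $FD$ is polynomial, $V^{\mathsf T}S_\theta VD(\theta)=0$. The equality of ranks gives $S_\theta VD(\theta)=0$, so $\Phi VD$ is polynomial. Hence $\Theta=\Phi VDJ$ is polynomial of degree below $2m$. The Bézout identity gives

$$\Theta F=\Phi V-\Phi VDJ'.$$

Taking residues, we obtain $\Theta(\theta)V^{\mathsf T}S_\theta V=S_\theta V$. If $\mu_\theta\le\ell$, then $S_\theta V$ and $S_\theta$ have the same range, and so $\Theta(\theta)V^{\mathsf T}S_\theta=S_\theta$. At such a root, $\Theta F\Theta^{\mathsf T}$ has residue $S_\theta$.

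Put

$$\Psi=\Phi-\Theta F\Theta^{\mathsf T},\qquad h=\prod_{\mu_\theta>\ell}(w-\theta).$$

Then $\deg h<m$, and $h\Psi$ is a polynomial of degree below $N$.

Write $[R]$ for the coefficient of $w^{-1}$ in the expansion of $R$ at infinity. Let $g$ be the polynomial part of $(\det A)^2f\sum_ka_kw^{-k-1}$. Then $\sum_k a_k\hat\Phi_k=[g\Phi]$.

Let $b_1,\dots,b_N$ be the Lagrange polynomials for the points $1,\dots,N$. Interpolating $h\Psi$ and the products of two entries of $\Theta$ gives

$$[g\Psi]=\sum_j\alpha_j'\Psi(j),\qquad[g\Theta F\Theta^{\mathsf T}]=\sum_j\Theta(j)\,[gb_jF]\,\Theta(j)^{\mathsf T},$$

where $\alpha_j'=h(j)[gb_j/h]$. Adding these identities yields

$$[g\Phi]=\sum_j\big(\alpha'_j\Phi(j)+\Phi(j)VC_j'V^{\mathsf T}\Phi(j)\big),$$

$$C_j'=D(j)J(j)\big([gb_jF]-\alpha_j'F(j)\big)J(j)^{\mathsf T}D(j)^{\mathsf T}.$$

After rescaling by units, this is (2.8) modulo $p$.

It remains to compute $[gb_jF]$ without expanding $F$ to order $n$. For a singleton $\mathcal I$, put $R_{\mathcal I}=g\bmod D_{\mathcal I}$. For a set with halves $\mathcal I'$ and $\mathcal I''$, let $R_{\mathcal I}$ be the remainder of $R_{\mathcal I'}\oplus R_{\mathcal I''}$ modulo the columns of $D_{\mathcal I}$. By induction, the columns of $gI-R_{\mathcal I}$ lie in $\mathcal R_{\mathcal I}$. For the full index set, we obtain $R$ of degree below $m$ such that $gF-FR$ is polynomial. The first $N$ coefficients of the strictly proper part of $FR$ give all $[gb_jF]$ by transposed interpolation. As in Lemma 2.5, the cost is $\tilde O(\ell^\omega m)$ per prime.

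This computation is a linear program in the $a_k$. Take traces in (2.8). By the transposition principle [9], the transposed program has the same cost, and it maps the data $\operatorname{tr}\Phi_j$ and $V^{\mathsf T}\Phi_j^2V$ to the numbers $\operatorname{tr}\hat\Phi_k\bmod p$. Since $\Phi(j)\succeq0$, Lemmas 2.4(c) and 2.2(d) supply these data exactly. Chinese remaindering and (2.3) complete the proof. ∎

### 2.4 Verification of eigenvalues

Computing every root of $f$ to $n^2L$ bits would already take cubic time. We therefore adapt the precision to each root. Fix $\tau=\tilde O(nL)$ with $\tau\ge2\log Q$, and put $\pi_\theta=-\log|f'(\theta)|$.

The roots lie in $[-\frac12,\frac12]$. Hence $\pi_\theta\ge0$, and $\theta$ is at least $2^{-\pi_\theta}$ away from the other roots. The discriminant of $\det A\cdot f$ is a nonzero integer, so

$$\sum_\theta\pi_\theta=O(n\tau).\tag{2.9}$$

**Theorem 2.4.** *For any constant $c$, the following can be done in $\tilde O(n^{(\omega+1)/2}\tau)$ bit operations.*

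- *(a) Partition the roots into $O(\log n)$ groups with parameters $\beta=\tau,2\tau,4\tau,\dots$. The group with parameter $\beta$ has $O(n\tau/\beta)$ roots. Each satisfies $\pi_\theta\le4\beta$ and is computed with error $2^{-c\beta}$.*
- *(b) Evaluate an integer polynomial of degree at most $n$, with $O(\tau)$-bit coefficients, at every root with error $2^{-c\beta}$.*
- *(c) Given dyadic numbers $y_\theta$ of length $O(\beta)$, compute $\sum_\theta y_\theta\theta^i\bmod1$ for all $i<n$ with error $2^{-\tau}$.*

*Proof.* We first describe the evaluations, which follow the baby-step giant-step pattern of [8]. Put $k=\lceil\sqrt{n+1}\rceil$. Write a polynomial as $\sum_{i<k}q_i(w)w^{ik}$, with $\deg q_i<k$.

Take $O(n\tau/\beta)$ points in the unit disk. Compute their first $k$ powers to $O(\beta)$ bits, and split these into $\tau$-bit digits. All values of the $q_i$ come from one product of a $k\times k$ and a $k\times O(n)$ matrix with $O(\tau)$-bit entries. Horner's rule finishes the evaluation. The cost is

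$$\tilde O(k^{\omega+1}\tau+kn\tau)=\tilde O(n^{(\omega+1)/2}\tau).$$

The same procedure, with residues in place of powers, reduces the polynomial modulo a monic polynomial of degree $O(n\tau/\beta)$ with roots in the unit disk. Such divisions amplify errors by only $2^{O(n)}$.

For (c), the contribution of one group is the $k\times k$ matrix $\sum_\theta(y_\theta\theta^{ik})_i(\theta^j)_j^{\mathsf T}$. Lemma 2.1 applies with $\eta=2\tau$ and $d=O(n)$. Thus (b) and (c) follow from (a) with a larger constant.

To prove (a), we use Newton refinement of factors (cf. [20]). At stage $\beta$ we have a monic factorization $f=gh$ such that

- the roots of $g$ have been found and satisfy $\pi_\theta\le2\beta$;
- $\deg h=O(n\tau/\beta)$.

Let $ug+vh=1$, with $\deg u<\deg h$. Then

$$v=\sum_{g(\theta)=0}\frac{g}{f'(\theta)(w-\theta)},$$

so $v$ and $u=(1-vh)/g$ have norm $2^{O(\beta)}$. We store approximations $\tilde h$ and $\tilde u$, with $\tilde h$ monic, whose error is $\varepsilon\le2^{-2c_0\beta}$ for a large absolute constant $c_0$. Initially $\beta=\tau$, $h=f$, and $g=u=1$. By Rouché's theorem, such approximations to $h$ have their roots in the unit disk.

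*Refinement.* Put $h^+=\tilde h+(\tilde uf\bmod\tilde h)$. With $\Delta=h-\tilde h$, we have

$$\tilde uf\equiv\Delta-v\Delta^2+(\tilde u-u)g\Delta\pmod{\tilde h}.$$

Hence $h^+$ has error $2^{O(\beta)}\varepsilon^2$. Let $\tilde g$ be the quotient of $f\bmod(h^+)^2$ by $h^+$. It approximates $g\bmod h$ to the same order. Therefore $u^+=\tilde u(2-\tilde u\tilde g)\bmod h^+$ also has error $2^{O(\beta)}\varepsilon^2$. For large $c_0$, both errors are at most $2^{c_0\beta}\varepsilon^2$. A bounded number of steps gives $\varepsilon\le2^{-c_1\beta}$, for any prescribed constant $c_1$.

*Selection.* By (K5), find $\hat h=\prod_i(w-z_i)$ within $2\varepsilon$ of $h$. Evaluate $f'(z_i)$, and select those $z_i$ for which the computed modulus is at least $2^{-3\beta}$. Recall that a polynomial $q$ of degree at most $n$ has a root within $n|q(x)/q'(x)|$ of $x$.

For a selected $z_i$, we have $|h(z_i)|\le2\varepsilon$ and $|h'(z_i)|\ge2^{-3\beta-O(n)}$. So $z_i$ lies within $2^{4\beta}\varepsilon$ of a root of $h$, and this root has $\pi_\theta\le4\beta$. The corresponding lower bound on $|\hat h'(z_i)|$ keeps $z_i$ at least $2^{-4\beta}$ away from the other $z_j$. Thus different selected points give different roots.

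Conversely, let $h(\theta)=0$ and $\pi_\theta\le2\beta$. Since $|h'(\theta)|\ge|f'(\theta)|$, some $z_i$ lies within $2^{3\beta}\varepsilon$ of $\theta$, and this point is selected.

*Deflation.* The selected roots form the group with parameter $\beta$. Let $h_1$ be their monic polynomial. The next stage uses

$$h_2=\frac h{h_1},\qquad u_2=\frac{u-v_1h_2}{h_1},\qquad\text{where}\quad\frac{v_1}{h_1}=\sum_{h_1(\theta)=0}\frac1{f'(\theta)(w-\theta)}.$$

These are computed by binary trees and divisions at cost $\tilde O(n\tau)$. The loss is $O(\beta)$ bits, with a constant independent of $c_1$, so the required accuracy is retained for large $c_1$. All roots of $h_2$ have $\pi_\theta>2\beta$. By (2.9), the degree bound holds at stage $2\beta$, and there are $O(\log n)$ stages. ∎

For large $c$, the resulting intervals around the numbers $1/\theta$ are pairwise disjoint and have width at most $2^{-\tau}$. To find the multiplicities, let $q$ be $f$ times the logarithmic derivative of $\chi/w^{n-r}$. Then $\det A\cdot q$ is an integer polynomial and $\mu_\theta=q(\theta)/f'(\theta)$. We evaluate this integer by (b).

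### 2.5 Verification of eigenvectors

We first show that bounded weighted moments can be computed, however abruptly their weights vary between neighboring eigenvalues.

**Theorem 2.5.** *Let $W_1,W_2$ be succinct matrices with $n$ rows and at most $n$ columns, fixed before the size of $Q$ is chosen. For each $\theta\ne0$, let $\gamma_\theta$ be a dyadic number of length $O(\beta)$, where $\beta$ is the parameter of its group. Assume that*

$$|\gamma_\theta|\,\|W_1^{\mathsf T}X_\theta\|_2\,\|W_2^{\mathsf T}X_\theta\|_2\le2.$$

*Then $\sum_{\theta\neq0}\gamma_\theta W_1^{\mathsf T}X_\theta X_\theta^{\mathsf T}W_2$ can be computed with error $2^{-L}$ at expected cost $\tilde O(n^{\omega+1/\omega}L)$.*

*Proof.* By (K1), find positive integers $\delta_1,\delta_2$ of $\tilde O(nL)$ bits such that $\delta_1W_1$ and $\delta_2W_2$ are integral. Put $\delta=\delta_1\delta_2$. Using Theorem 2.4, compute

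$$y_\theta\approx\frac{\gamma_\theta}{16n\,\delta\,(\det A)^2f'(\theta)\,\theta^2}$$

with relative error $2^{-4L}$. Let $c_k=\sum_{\theta\neq0}y_\theta\theta^k$ and

$$Y=\sum_kc_k\,\delta W_1^{\mathsf T}\hat\Phi_kW_2.$$

By (2.2), $16nY$ differs from the desired matrix by at most $2n\cdot2^{-4L}$, and $\|Y\|_2<1/4$. It therefore suffices to find $Y$ modulo 1.

The matrices $\delta W_1^{\mathsf T}\hat\Phi_kW_2$ are integral, with entries of $\tilde O(nL)$ bits. Theorem 2.4(c) gives integers $a_k$ such that $a_k/Q$ is within $1/Q$ of $c_k$ modulo 1. For large enough $Q$, replacing $c_k$ by $a_k/Q$ changes $Y\bmod1$ by less than $2^{-4L}$. Up to this error, (2.8) gives

$$Y\equiv\sum_{j=1}^N\left(\frac{\delta\alpha_j}QW_1^{\mathsf T}\Phi_jW_2+W_1^{\mathsf T}\Phi_jV\,\frac{\delta C_j}Q\,V^{\mathsf T}\Phi_jW_2\right)\pmod1.$$

Move the scalars $\det A\cdot\chi(j)$ from $\Phi_j$ into the weights. Each term then has the form of Lemma 2.4(a) or (b). The cost follows from (2.3) and from the inequality $(\omega+3)/2\le\omega+1/\omega$, which holds for $\omega\ge2$. ∎

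We now extract the eigenvectors from $O(\log n)$ weighted moments. Let $\varepsilon=2^{-cL}$ for a large constant $c$. Apply Lemma 2.3 to a scaled nonsingular principal submatrix of $B$ of order $r$. After rescaling and inserting zero rows, we obtain a succinct $n\times r$ matrix $Z$ with $\|Z^{\mathsf T}BZ-I\|_2\le\varepsilon$. Put $W=BZ$.

**Theorem 2.6.** *At expected cost $\tilde O(n^{\omega+1/\omega}L)$, one can compute matrices $\tilde X_\theta$, for all $\theta\ne0$, such that*

$$\|\tilde X_\theta-X_\theta\Omega_\theta\|_{\mathsf F}\le2^{-L}\|X_\theta\|_{\mathsf F}$$

*for some orthogonal matrices $\Omega_\theta$.*

*Proof.* The square matrix $Z^{\mathsf T}\Gamma$ is within $\varepsilon$ of an orthogonal matrix $\Omega$. Hence $W^{\mathsf T}X_\theta=Z^{\mathsf T}\Gamma U_\theta$ is within $\varepsilon$ of $O_\theta:=\Omega U_\theta$. The columns of all the $O_\theta$ together are orthonormal.

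Label the nonzero roots by distinct binary strings of length $\lceil\log n\rceil$. For each position $i$ and each bit $b$, let $\Pi_{i,b}$ be the sum of $O_\theta O_\theta^{\mathsf T}$ over the roots whose $i$th bit is $b$. Theorem 2.5, with $W_1=W_2=W$ and weights $0$ and $1$, gives these projectors with error $O(n\varepsilon)$.

The product of the projectors selected by the label of $\theta$ is $O_\theta O_\theta^{\mathsf T}$. Draw random $r\times\mu_\theta$ matrices $\Xi_\theta$ and place them side by side. For each $i$, multiply each block by the appropriate $\Pi_{i,b}$. This gives all the matrices $O_\theta O_\theta^{\mathsf T}\Xi_\theta$ in $O(\log n)$ matrix products.

Test that their smallest singular values are at least $1/2$. By (2.4), this succeeds with high probability. Cholesky orthonormalization then gives $O_\theta\Omega_\theta$, with $\Omega_\theta$ orthogonal, to within $(nK)^{O(1)}\varepsilon$. Its total cost is $\tilde O(\sum_\theta n\mu_\theta^{\omega-1}L)\le\tilde O(n^\omega L)$.

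Next, (2.2) gives

$$\|X_\theta\|_{\mathsf F}^2=\frac{\operatorname{tr}\hat\Phi(\theta)}{(\det A)^2f'(\theta)\,\theta^2},\qquad\|X_\theta\|_{\mathsf F}^2\ge\frac1{\|B\|_2}.$$

By Theorems 2.3 and 2.4(b), we can therefore find powers of two $\gamma_\theta$, of length $O(\beta)$, with $\frac14\le\gamma_\theta\|X_\theta\|_{\mathsf F}\le1$. Theorem 2.5, with $W_1=I$ and $W_2=W$, gives

$$Y=\sum_{\theta\ne0}\gamma_\theta X_\theta O_\theta^{\mathsf T}$$

with error $O(n\varepsilon)$. Finally, $\gamma_\theta^{-1}YO_\theta\Omega_\theta=X_\theta\Omega_\theta$. One more matrix product thus gives all the bases, each with error $(nK)^{O(1)}\varepsilon\|X_\theta\|_{\mathsf F}$. ∎

### 2.6 Implementation

It remains to enforce (2.1), to verify $r$, and to treat complex input.

Replace $A$ by $A-\sigma B$ for a random $\sigma\in\{1,\dots,K\}$, and test its nonsingularity modulo a random prime. Together with (K1), this also gives $\det A$ with its sign. By Lemma 2.2(c), compute

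$$\operatorname{tr}\big[T^2(I+T^2)^{-1}\big]=\sum_\theta\frac{\mu_\theta\theta^2}{1+\theta^2}\le n.$$

If this trace is at most $1/5$, then (2.1) holds. The test succeeds whenever $\sigma$ is at least $3\sqrt n$ away from every eigenvalue, which happens with high probability.

To find $r$, choose a maximal set of independent columns of $B$ modulo a random prime. The corresponding principal submatrix is positive definite. Its Schur complement is succinct and positive semidefinite, with trace at most $\operatorname{tr}B$. We test by Lemma 2.2(c) that this trace is zero.

For complex input, represent each matrix $M$ by $\left[\begin{smallmatrix}\operatorname{Re}M&-\operatorname{Im}M\\\operatorname{Im}M&\operatorname{Re}M\end{smallmatrix}\right]$. The resulting real pencil satisfies our hypotheses and has the same eigenvalues, with doubled multiplicities. Its determinant is $\det(zB-A)^2$, and one modular evaluation fixes the sign of the square root. Its residues represent the matrices $\theta^2X_\theta X_\theta^{\mathsf H}$, so Theorem 2.5 computes the complex weighted moments. The proofs of Lemma 2.3 and Theorem 2.6 hold with conjugate transposes and unitary matrices.

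**Algorithm 2.1** (Modular moment approach).

1. Shift the pencil to obtain (2.1). Verify $r$ and construct $W$.
2. Draw $V$ and the primes. Compute $F$ and $\chi'/\chi$ at the sample points.
3. Run (T1) and (T2), reconstruct $\chi$ and $f$, and run (T3). On failure, return to step 2.
4. Isolate the roots and find their multiplicities by Theorem 2.4.
5. Compute $\operatorname{tr}\hat\Phi$ and the scale factors $\gamma_\theta$.
6. Compute the weighted moments $\Pi_{i,b}$ and $Y$ by Theorem 2.5.
7. Return $\det(zB-A)$, the intervals around $\sigma+1/\theta$, and the matrices $\tilde X_\theta$ of Theorem 2.6.

*Proof of Theorem 2.1.* Theorem 2.2 verifies $\chi$, from which $\det(zB-A)$ follows by reversal and a Taylor shift. Theorem 2.4 verifies the eigenvalues and multiplicities, and Theorem 2.6 verifies the bases. Each random choice is repeated a bounded number of times on average. By (2.3) and Lemma 2.5, every step has expected cost $\tilde O(n^{\omega+1/\omega}L)$. ∎

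**Remark 2.1.** An eigenvalue that differs from a rational number with $L$-bit numerator and denominator differs from it by at least $2^{-O(nL)}$. The intervals of Section 2.4 therefore give the exact number of eigenvalues in any interval with such endpoints, even when an endpoint is an eigenvalue. This number is an input to the method of [15].

**Remark 2.2.** For a simple eigenvalue, Theorem 2.1 encloses the individual eigenvector, however close the neighboring eigenvalues are. For a multiple eigenvalue, the error is relative to the norm of the whole $B$-orthonormal basis. If $B$ is ill-conditioned on that eigenspace, this is weaker than a bound on all the Euclidean principal angles.

## 3 Conclusions

We have shown that a regular Hermitian pencil with positive semidefinite $B$ and exact $L$-bit entries can be verified in $\tilde O(n^{\omega+1/\omega}L)$ expected bit operations. The result covers the determinant, all finite eigenvalues with their multiplicities, and normwise enclosures of $B$-orthonormal bases of all their eigenspaces. It requires no information about gaps, multiplicities, or conditioning.

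This is an asymptotic result, and we report no numerical experiments. The exponent is below three only with fast matrix multiplication, namely for $\omega<(3+\sqrt5)/2$. The method does not apply to interval input, for which exact multiplicities are in general not determined. We do not claim that the exponent is optimal, particularly for $B=I$, where the large denominators are absent. Whether $\tilde O(n^\omega L)$ suffices for all such pencils is left open.
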